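\documentclass[11pt,leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[width=6.5in,height=8.7in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}^m}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Zeros of eigenpolynomials]{Equidistribution of zeros for eigenpolynomials of Toeplitz operators with random non-analytic symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Toeplitz operator, equidistribution of zeros, weighted polynomials, global extremal function, random symbol}
\subjclass[2020]{32A60, 47B35, 32U15, 60F10}

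\begin{document}

\begin{abstract}
We study the zeros of the eigenvectors of Toeplitz operators on spaces of multivariate weighted polynomials. The weight is continuous and grows faster than the logarithm by a fixed factor. The symbol is a bounded function plus a random Fourier series of large period, with iid subgaussian coefficients of bounded density and summable amplitudes that decay subexponentially. We prove that almost surely the zeros of all eigenpolynomials become equidistributed with respect to the extremal current. In particular, this property is prevalent among smooth symbols. On the other hand, if the weight and the symbol are real analytic and the symbol is not constant, then no sequence of eigenpolynomials has equidistributed zeros. The proof does not go through mass equidistribution. It combines a small ball estimate with volume asymptotics for balls of polynomials and strict concavity of the Monge-Amp\`ere energy.
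\end{abstract}
\maketitle

\section{Introduction}

Let $\varphi:\C\to\R$ be a continuous \textit{weight function} such that, for some $\epsilon_0>0$,
\begin{equation}\label{growth}
\varphi(z)\geq(1+\epsilon_0)\log\|z\|\quad\text{for } \|z\|\gg1.
\end{equation}
Let $\pn$ be the space of polynomials of degree at most $n$ and $d_n=\binom{n+m}{n}$ its dimension. For large $n$ we set
\[
\langle p,q\rangle_n:=\int_{\C}p\,\overline{q}\,e^{-2n\varphi}dV,
\]
where $dV$ is Lebesgue measure. A bounded measurable \textit{symbol} $g:\C\to\R$ defines the self-adjoint \textit{Toeplitz operator} $T_n^g$ on $\pn$ by
\[
\langle T_n^gp,q\rangle_n=\int_{\C}g\,p\,\overline{q}\,e^{-2n\varphi}dV.
\]
An \textit{eigenpolynomial} is an eigenvector of $T_n^g$ with $\|p\|_n=1$. Let $\varphi_e$ be the weighted extremal function and $\mu_e=(dd^c\varphi_e)^m$ the equilibrium probability measure (see \S\ref{energy}). A sequence of unit vectors $p_n\in\pn$ has \textit{equidistributed zeros} if $\frac1n[Z_{p_n}]\to dd^c\varphi_e$ as currents. It has \textit{equidistributed masses} if $|p_n|^2e^{-2n\varphi}dV\to\mu_e$ weakly.

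For $\mathscr{C}^{1,1}$ weights, Bayraktar \cite{Bay} proved that most elements of a Haar random orthonormal basis have equidistributed masses. He also showed that equidistribution of masses implies that of zeros when $\mu_e$ is carried by the interior of its support. At the end of \cite[\S4]{Bay} he notes that not every basis behaves in this way, the example being the monomials for $\varphi(z)=|z|^2/2$. These monomials are eigenpolynomials of $T_n^g$ for every radial $g$. We ask whether they are typical in this role: \textit{how are the zeros of the eigenpolynomials of a Toeplitz operator distributed?}

The masses suggest that equidistribution should fail, since they tend to concentrate on level sets of $g$ (Proposition \ref{mass}). We show that for a typical smooth symbol the zeros of \textit{every} eigenpolynomial equidistribute nonetheless.

We identify $\C$ with $\R^{2m}$ and fix $\ell>0$. A \textit{random symbol} is a function
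\begin{equation}\label{symbol}
g=g_0+\gamma,\qquad \gamma=\sum_{k\in\mathbb{Z}^{2m}}\sigma_k\xi_ke_k,\qquad e_k(x)=\cos\frac{k\cdot x}{\ell}+\sin\frac{k\cdot x}{\ell}.
\end{equation}
Here $g_0$ is a fixed bounded measurable real function, and the $\xi_k$ are iid real subgaussian random variables with a bounded density. The amplitudes $\sigma_k>0$ are deterministic and $\sum\sigma_k<\infty$. The symbol is drawn once and does not depend on $n$.

\begin{thm}\label{main}
Let $\varphi$ be a continuous weight satisfying (\ref{growth}). Let $g$ be a random symbol (\ref{symbol}) with $\ell\geq\rho$, where $\rho$ is a constant depending only on $\varphi$. Assume that
\begin{equation}\label{subexp}
\lim_{\|k\|\to\infty}\frac{\log\sigma_k}{\|k\|}=0.
\end{equation}
Then for every open neighborhood $\mathcal N$ of $\varphi_e$ in $L^1_{loc}(\C)$ there is $c>0$ such that for large $n$
\begin{equation}\label{ld}
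\PP\Big[\tfrac1n\log|p|\notin\mathcal N\ \text{for some eigenpolynomial $p$ of } T_n^g\Big]\leq e^{-cn^{m+1}}.
\end{equation}
In particular, almost surely every sequence $p_n$ of eigenpolynomials of $T_n^g$ satisfies
\[
\frac1n[Z_{p_n}]\to dd^c\varphi_e.
\]
\end{thm}

Condition (\ref{subexp}) allows $\gamma$ to be arbitrarily small and to lie in every Gevrey class of order greater than one. It excludes real analytic series, and for good reason.

\begin{thm}\label{analytic}
Let $\varphi$ be a real analytic weight satisfying (\ref{growth}) and let $g$ be a bounded, non-constant, real analytic symbol. Then no sequence of eigenpolynomials of $T_n^g$, along any subsequence of degrees, has equidistributed zeros.
\end{thm}

Let $\mathscr{C}_b^\infty$ be the Fr\'echet space of smooth real functions on $\C$ which are bounded together with each of their derivatives. A Borel subset is \textit{prevalent} \cite{HSY} if some compactly supported probability measure gives full measure to all of its translates.

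\begin{cor}\label{cor}
Let $\varphi$ be a continuous weight satisfying (\ref{growth}).
\begin{enumerate}
\item The symbols for which every sequence of eigenpolynomials has equidistributed zeros form a dense and prevalent subset of $\mathscr{C}_b^\infty$.
\item Let $\varphi$ and $g_0$ be real analytic, $\ell\geq\rho$ and $\sigma_k=\exp(-\|k\|^\theta)$ in (\ref{symbol}). If $0<\theta<1$, then almost surely every sequence of eigenpolynomials has equidistributed zeros. If $\theta\geq1$, then almost surely none has.
\end{enumerate}
\end{cor}

Leb\oe uf and Voros \cite{LV} proposed the zeros of holomorphic eigenfunctions as a signature of the classical dynamics. In their picture the zeros fill phase space for chaotic systems, and they gather on curves for integrable ones, as the WKB method predicts (see \cite[\S3.5.1]{NV}). The first half became a theorem through quantum ergodicity in the work of Nonnenmacher and Voros \cite{NV} and of Shiffman and Zelditch \cite{SZ}. The passage from masses to zeros was developed further in \cite{Ru,Ze,CZ,Bay}, and recently for big line bundles with continuous metrics by Bayraktar and Bojnik \cite{BaBo}. These results all start from equidistribution of mass. When $m=1$ every Hamiltonian $g$ is integrable, so Theorem \ref{main} shows that the second half of the picture fails for a typical smooth Hamiltonian. We are not aware of an earlier result of this kind.

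Upper bounds for Toeplitz eigenfunctions away from the level set $\{g=\lambda\}$ are known on compact K\"ahler manifolds. Deleporte proved decay of order $e^{-c\sqrt n}$ for Lipschitz symbols \cite{D2} and of order $e^{-cn}$ for real analytic data \cite[Theorem C]{D1}. The latter implies the compact analogue of Theorem \ref{analytic}. We include that theorem, with a short proof for weighted polynomials, to show that Theorem \ref{main} is sharp. The new content of Theorem \ref{main} is a \textit{lower} bound, valid for all eigenfunctions at once. A related link between exponential decay and analyticity was studied by Christ \cite{Ch} for Bergman kernels. Randomly perturbed Toeplitz operators appear in \cite{Vo,Ol}, where the subject is the distribution of eigenvalues.

We bound the probability of an atypical eigenvector by a net and a small ball estimate. This scheme is familiar from random matrix theory, see for instance \cite{RV2}. The size of the net is governed by the Monge-Amp\`ere energy, by a theorem of Berman and Boucksom \cite{BB}. The small ball probability at $p$ is governed by the determinant of the Toeplitz operator whose symbol is the mass density of $p$, and this leads to the tangent plane of the energy at $\varphi_e$. Strict concavity then gives (\ref{ld}). The speed $n^{m+1}$ is the same as for Gaussian random sections \cite{SZZ}. The method does not exhibit an explicit symbol, and it does not cover discrete coefficients $\xi_k$. Radial symbols show that non-analyticity alone is not sufficient.

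The paper is organized as follows. In \S\ref{S2} we prove deterministic estimates for weighted polynomials. In \S\ref{S3} we prove Theorem \ref{main}. In \S\ref{S4} we treat masses and analytic symbols, and prove Theorem \ref{analytic} and Corollary \ref{cor}. In \S\ref{S5} we extend Theorem \ref{main} to other operators and to ample line bundles.

\section{Estimates for Weighted Polynomials}\label{S2}

In this section $\varphi$ is a continuous weight satisfying (\ref{growth}). Constants, $o(\cdot)$ terms and the meaning of ``large $n$'' may depend on the fixed data and on the parameter $\epsilon$. They never depend on the polynomials under consideration. We write $B_s=\{\|z\|\leq s\}$ and $dd^c=\frac{i}{\pi}\partial\overline\partial$.

\subsection{Extremal Function and Energy}\label{energy}
Let $\mathcal L$ be the class of plurisubharmonic (psh) functions $u\not\equiv-\infty$ on $\C$ with $u\leq\log^+\|z\|+O(1)$. Let $\mathcal L^+$ be the subclass with $u=\log^+\|z\|+O(1)$. For a continuous function $v$ on a closed set $Y$ put
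\[
V_{Y,v}:=\sup\{u\in\mathcal L: u\leq v\text{ on }Y\},\qquad \varphi_e:=V_{\C,\varphi}.
\]
The functions $V_{B_s,v}$ and $\varphi_e$ are continuous and belong to $\mathcal L^+$. Moreover $\varphi_e=V_{B_s,\varphi}$ for large $s$, and $\mu_e=(dd^c\varphi_e)^m$ is a probability measure whose support $S_\varphi$ is a compact subset of $\{\varphi_e=\varphi\}$ (see \cite[Appendix B]{ST}).

The \textit{Monge-Amp\`ere energy} of $u\in\mathcal L^+$ relative to $\varphi_e$ is
\[
\EE(u):=\frac1{m+1}\sum_{j=0}^m\int(u-\varphi_e)(dd^cu)^j\wedge(dd^c\varphi_e)^{m-j}.
\]
It extends to a functional $\mathcal L\to[-\infty,\infty)$ which is continuous along decreasing sequences \cite{BBGZ}. Every $u\in\mathcal L$ is $\mu_e$-integrable by the Chern-Levine-Nirenberg inequality, so we may define
\begin{equation}\label{J}
J(u):=\int(u-\varphi_e)\,d\mu_e-\EE(u).
\end{equation}
We use the following three known results.

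\begin{thm}[{\cite[Theorem 4.1]{BBGZ}, \cite{GZ}}]\label{concave}
For $u\in\mathcal L$ we have $J(u)\geq0$, with equality only if $u-\varphi_e$ is constant.
\end{thm}

Let $\vol$ be Lebesgue measure on $\pn$, normalized so that the unit ball of $\|\cdot\|_n$ has volume one.

\begin{thm}[{\cite[Theorem A]{BB}}]\label{balls}
Fix $s>0$. For $v$ continuous on $B_s$ let $\mathcal B_n(v)=\{p\in\pn:|p|\leq e^{nv}\text{ on }B_s\}$. Then
\[
\frac1{2nd_n}\log\frac{\vol\mathcal B_n(v_1)}{\vol\mathcal B_n(v_2)}\to\EE(V_{B_s,v_1})-\EE(V_{B_s,v_2}).
\]
\end{thm}

\begin{thm}[\cite{Be1}]\label{bergman}
Let $\phi$ be a smooth weight satisfying (\ref{growth}) and let $\{P_j\}$ be an orthonormal basis of $\pn$ for the weight $\phi$. Put $\beta_n=d_n^{-1}\sum_j|P_j|^2e^{-2n\phi}$. Then $\beta_ndV\to(dd^c\phi_e)^m$ weakly.
\end{thm}

\subsection{Polynomials in Real Variables}
Let $\mathcal R_n$ be the space of complex polynomials of degree at most $2n$ in the real coordinates $x\in\R^{2m}$. It contains $pq$ and $p\overline q$ for $p,q\in\pn$. Put
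\[
\|R\|_*:=\sup_{\R^{2m}}|R|e^{-2n\varphi}.
\]

\begin{lem}\label{basic}
There are constants $C_0$ and $\rho\geq1$, depending only on $\varphi$, such that the following hold for large $n$ and all $R\in\mathcal R_n$ with $\|R\|_*=1$.
\begin{enumerate}
\item $|R(\zeta)|\leq(C_0(1+\|\zeta\|))^{2n}$ for $\zeta\in\mathbb{C}^{2m}$.
\item The supremum $\|R\|_*$ is attained at a point $x_0\in B_\rho$, and $\int_{\|x\|>\rho}|R|e^{-2n\varphi}dV\leq e^{-n}$.
\item Given $\epsilon>0$, for large $n$ we have $|R(x)|e^{-2n\varphi(x)}\geq e^{-\epsilon n}$ whenever $\|x-x_0\|\leq e^{-\epsilon n}$.
\end{enumerate}
\end{lem}

\begin{proof}
The extremal function of $[-1,1]^{2m}\subset\mathbb{C}^{2m}$ is $\max_j\log|\zeta_j+(\zeta_j^2-1)^{1/2}|$ (see \cite{Kl}). Hence the Bernstein-Walsh inequality gives, for real $y$ and $r>0$,
\begin{equation}\label{BW}
|R(y+\zeta)|\leq(1+2\|\zeta\|/r)^{2n}\max_{y+[-r,r]^{2m}}|R|.
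\end{equation}
Taking $y=0$ and $r=1$ proves (1). By (1) and (\ref{growth}) there is $\rho\geq 2$ such that $|R(x)|e^{-2n\varphi(x)}\leq e^{-n}\|x\|^{-\epsilon_0n}$ for $\|x\|\geq\rho$. This proves (2).

For (3), choose $r$ so that $|\varphi-\varphi(y)|\leq\epsilon/4$ on $y+[-r,r]^{2m}$ for every $y\in B_\rho$. By (\ref{BW}) we have $|R(x_0+\zeta)|\leq e^{4+\epsilon n/2}|R(x_0)|$ for $\|\zeta\|\leq r/n$. The Cauchy estimates then give $|R(x)|\geq\frac12|R(x_0)|$ for $\|x-x_0\|\leq e^{-\epsilon n}$ and large $n$, and (3) follows.
\end{proof}

We enlarge $\rho$ so that $S_\varphi\subset B_\rho$ and $\varphi_e=V_{B_s,\varphi}$ for $s\geq\rho$. This is the constant in Theorem \ref{main}. By (2) and (3),
\begin{equation}\label{L1}
e^{-o(n)}\|R\|_*\leq\int|R|e^{-2n\varphi}dV\leq C\|R\|_*\qquad(R\in\mathcal R_n).
\end{equation}
For a unit vector $p\in\pn$ write $u_p:=\frac1n\log|p|$. Applying (\ref{L1}) to $R=p^2$ we get
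\begin{equation}\label{sup}
\sup_{\C}(u_p-\varphi)=\max_{B_\rho}(u_p-\varphi)=o(1).
\end{equation}
Thus for large $n$ all these functions lie in the set
\[
\mathcal K:=\{u\in\mathcal L:\ u\leq1+\log(C_0(1+\|z\|)),\ \max_{B_\rho}(u-\varphi)\geq-1\}.
\]
By the compactness of normalized quasi-psh functions on projective space and Hartogs' lemma, $\mathcal K$ is compact in $L^1_{loc}$ and bounded in $L^1((1+\|z\|^2)^{-m-1}dV)$.

Let $u$ be a limit of functions $u_{p_n}$ with $n\to\infty$. Then (\ref{sup}) and Hartogs' lemma give $\sup(u-\varphi)=0$. Since also $\sup(\varphi_e-\varphi)=0$, we obtain
\begin{equation}\label{const}
u\leq\varphi_e,\qquad\text{and $u=\varphi_e$ if $u-\varphi_e$ is constant.}
\end{equation}

\subsection{Two Lower Bounds}
The first bound says that a weighted polynomial is detected by frequencies of size $O(n)$. It is the reason for condition (\ref{subexp}).

\begin{lem}\label{fourier}
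Let $\ell\geq\rho$. For every $\epsilon>0$ there is $\Lambda$ such that for large $n$ and every real valued $R\in\mathcal R_n$
\[
\max_{\|k\|\leq\Lambda n}\Big|\int e_k\,R\,e^{-2n\varphi}dV\Big|\geq e^{-\epsilon n}\|R\|_*.
\]
\end{lem}

\begin{proof}
It suffices to prove this with $e^{-3\epsilon n}$ on the right, for $\epsilon<1/3$. Let $\|R\|_*=1$, put $F=Re^{-2n\varphi}$ and take $x_0$ as in Lemma \ref{basic}. There is $b\geq1$, depending only on $\epsilon$ and $\varphi$, such that
\[
|R(x)|e^{-2n\varphi(x_0)}\leq e^{\epsilon n+bn\|x-x_0\|^2}\qquad(x\in\R^{2m}).
\]
Near $x_0$ this follows from continuity of $\varphi$, and elsewhere from Lemma \ref{basic}(1). Consider the test function
\[
f(x):=R(x)\,e^{-2n\varphi(x_0)-2bn\|x-x_0\|^2},\qquad\text{so that}\quad|f(x)|\leq e^{\epsilon n-n\|x-x_0\|^2}.
\]
We have $fF\geq0$ everywhere. Lemma \ref{basic}(3), applied with a smaller parameter, gives $\int fF\,dV\geq e^{-\epsilon n}$ for large $n$.

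The function $f$ extends to an entire function on $\mathbb{C}^{2m}$. By Lemma \ref{basic}(1), $\int|f(x+iy)|\,dx\leq e^{Cn}$ for $\|y\|\leq1$. Shifting the contour of integration gives $|\widehat f(\theta)|\leq e^{Cn-\|\theta\|}$. By Poisson summation
\[
f^\sharp(x):=\sum_{j\in\mathbb{Z}^{2m}}f(x+2\pi\ell j)=\sum_kc_ke^{ik\cdot x/\ell},\qquad c_k=(2\pi\ell)^{-2m}\widehat f(k/\ell).
\]
Hence $|c_k|\leq Ce^{\epsilon n}$ for all $k$, and $\sum_{\|k\|>\Lambda n}|c_k|\leq e^{-n}$ for a suitable $\Lambda$.

If $x\in B_\rho$ and $j\neq0$, then $\|x+2\pi\ell j-x_0\|\geq\|j\|$. So $|f^\sharp-f|\leq Ce^{\epsilon n-n}$ on $B_\rho$. Outside $B_\rho$ we use $|f^\sharp-f|\leq Ce^{\epsilon n}$ and Lemma \ref{basic}(2). Therefore
\[
\sum_{\|k\|\leq\Lambda n}|c_k|\,\Big|\int e^{ik\cdot x/\ell}F\,dV\Big|\geq e^{-\epsilon n}-Ce^{\epsilon n-n}\geq\tfrac12e^{-\epsilon n}.
\]
The sum has $O(n^{2m})$ terms, and $e^{ik\cdot x/\ell}=\frac{1+i}2e_k+\frac{1-i}2e_{-k}$. The assertion follows.
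\end{proof}

Since our symbols are real, we will have to apply Lemma \ref{fourier} to $\re(p\overline q)$, which may be far smaller than $|pq|$. The second bound shows that an exponential loss occurs only in a bounded number of directions. It is in the spirit of Friedrichs' inequality between the real and imaginary parts of a holomorphic function \cite{Fr}.

\begin{lem}\label{real}
For every $\epsilon>0$ there is $K$ with the following property. For large $n$ and every $p\in\pn$ there is a real subspace $W_p\subset\pn$ of real codimension at most $K$ such that
\[
\|\re(p\overline q)\|_*\geq e^{-\epsilon n}\|pq\|_*\qquad(q\in W_p).
\]
\end{lem}

\begin{proof}
We use the following consequence of the minimum modulus theorem \cite[Chapter I, Theorem 11]{Le}. There is an absolute constant $C_1\geq2$ such that if $h$ is holomorphic on the disc $|t|\leq17r$, with $h(0)=1$ and $|h|\leq e^N$, then $|h|\geq e^{-C_1N}$ on some circle $|t|=s$ with $2r<s<3r$.

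Choose $r>0$ so that $|\varphi(z)-\varphi(z_0)|\leq\epsilon$ whenever $z_0\in B_\rho$ and $\|z-z_0\|\leq17r$. Take balls $U_1,\dots,U_K$ of radius $r$ whose concentric balls of radius $r/2$ cover $B_\rho$. Define
\[
W_p:=\Big\{q\in\pn:\int_{U_i}\im(p\overline q)\,e^{-2n\varphi}dV=0\ \text{ for } i=1,\dots,K\Big\}.
\]
Let $q\in W_p$ with $\|pq\|_*=1$. The supremum is attained at a point $z_0\in B_\rho$ in the inner half of some $U=U_i$. Put $h=pq/(pq)(z_0)$ and $\tau=\frac12e^{-2C_1\epsilon n}$. Note that $|h|\leq e^{2\epsilon n}$ within distance $17r$ of $z_0$. Since $\epsilon$ is arbitrary, it suffices to obtain a contradiction from
\begin{equation}\label{smallre}
\|\re(p\overline q)\|_*\leq\tau e^{-2\epsilon n}.
\end{equation}

Let $z\in U\setminus\{z_0\}$ satisfy $|h(z)|>\tau$. Parametrize the complex line through $z_0$ and $z$ isometrically by $t$, with $z_0$ at $t=0$, and choose $s$ as above. The set $\Sigma=\{|t|\leq s,\ |h|>\tau\}$ contains $z_0$, $z$ and the circle $|t|=s$. By the maximum principle each of its components meets that circle, so $\Sigma$ is connected. On $\Sigma$ we have $|p\overline q|e^{-2n\varphi}>\tau e^{-2\epsilon n}$, so $\im(p\overline q)$ does not vanish there by (\ref{smallre}). Thus $\im(p\overline q)$ has the same sign at $z$ as at $z_0$. Replacing $q$ by $-q$ if necessary, we may take this sign to be positive.

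At the points of $U$ where $|h|>\tau$ we therefore have $\im(p\overline q)\geq|pq|-|\re(p\overline q)|$. At the other points of $U$ we have $2|pq|e^{-2n\varphi}\leq2\tau e^{2\epsilon n}\leq e^{-2\epsilon n}$. In both cases
\[
\im(p\overline q)\,e^{-2n\varphi}\geq|pq|e^{-2n\varphi}-e^{-2\epsilon n}.
\]
We integrate over $U$ and apply Lemma \ref{basic}(3) to $pq$. This gives $0\geq e^{-o(n)}-Ce^{-2\epsilon n}$, which is false for large $n$.
\end{proof}

\subsection{Volumes and Determinants}
Let $\mathcal A_n\subset\pn$ be non-empty sets of unit vectors, for $n$ in an infinite set of degrees. We write $\mathcal A_n\to u$ if $u_{p_n}\to u$ in $L^1_{loc}$ for every choice of $p_n\in\mathcal A_n$. We denote by $\mathcal A_n^\delta$ the $\delta$-neighborhood of $\mathcal A_n$ in $\pn$.

\begin{lem}\label{volume}
Suppose $\mathcal A_n\to u\in\mathcal L$ and let $t>\EE(u)$ be real. Then there is $a>0$ such that $\vol(\mathcal A_n^\delta)\leq e^{2nd_nt}$ for $\delta=e^{-an}$ and large $n$.
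\end{lem}

\begin{proof}
The function $u$ is a decreasing limit of continuous functions in $\mathcal L^+$. So there is a continuous $v\in\mathcal L^+$ with $v>u$ and $\EE(v)<t$. Since $V_{B_s,v}$ decreases to $v$ as $s\to\infty$, we can fix $s\geq\rho$ with $\EE(V_{B_s,v})<t$.

By Hartogs' lemma $\mathcal A_n\subset\mathcal B_n(v)$ for large $n$. Take $a=1+\max_{B_s}|\varphi-v|$. By (\ref{sup}), every $q$ with $\|q\|_n\leq e^{-an}$ lies in $\mathcal B_n(v)$ as well. Hence $\mathcal A_n^\delta\subset2\mathcal B_n(v)$. Finally $\vol\mathcal B_n(\varphi)\leq C^{d_n}$ by Lemma \ref{basic}(2) and (\ref{L1}), while $\EE(V_{B_s,\varphi})=0$. Theorem \ref{balls} completes the proof.
\end{proof}

For a unit vector $p\in\pn$, let $D_n(p)>0$ be the determinant of the Toeplitz operator whose symbol is the mass density $|p|^2e^{-2n\varphi}$. Its quadratic form is
\[
Q_p(q):=\int|p|^2|q|^2e^{-4n\varphi}dV.
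\]

\begin{lem}\label{det}
Let $p_n\in\pn$ be unit vectors with $u_{p_n}\to u\in\mathcal L$ along a sequence of degrees. Then
\[
\liminf\frac1{2nd_n}\log D_n(p_n)\geq\int(u-\varphi_e)\,d\mu_e.
\]
\end{lem}

\begin{proof}
Let $\phi$ be a smooth weight with $|\phi-\varphi|\leq\epsilon$ on $\C$. Replacing $\varphi$ by $\phi$, both in $Q_{p_n}$ and in the inner product, changes $\log D_n(p_n)$ by at most $6\epsilon nd_n$. Choose an orthonormal basis $\{P_j\}$ for the weight $\phi$ which diagonalizes the new form. Its eigenvalues are the integrals of $e^{2n(u_{p_n}-\phi)}$ against the probability measures $|P_j|^2e^{-2n\phi}dV$. Jensen's inequality, applied to each of them, gives
\begin{equation}\label{jensen}
\frac1{2nd_n}\log D_n(p_n)\geq\int(u_{p_n}-\phi)\,\beta_n\,dV-3\epsilon.
\end{equation}

Lemma \ref{basic}(1) and (\ref{L1}) for the weight $\phi$ give $\beta_n\leq(C(1+\|z\|))^{2n}e^{-2n\phi}$. Hence outside a large ball $B_s$ we have $\beta_n\leq e^{-cn\phi}$ and $\phi\geq\log\|z\|\geq1$. Since $u_{p_n}\in\mathcal K$, the contribution of $\C\setminus B_s$ to (\ref{jensen}) tends to zero.

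The functions $\beta_n$ are locally uniformly bounded, by the sub-mean value inequality on balls of radius $n^{-1/2}$. By Theorem \ref{bergman} they therefore converge weak-star in $L^\infty(B_s)$. As $u_{p_n}\to u$ in $L^1(B_s)$, the integral in (\ref{jensen}) tends to
\[
\int(u-\phi)(dd^c\phi_e)^m=\int(u-\phi_e)(dd^c\phi_e)^m\geq\int(u-\varphi_e)(dd^c\phi_e)^m-\epsilon,
\]
where we used $|\phi_e-\varphi_e|\leq\epsilon$. For $u\in\mathcal L^+$, integration by parts on projective space shows that
\[
\int(u-\varphi_e)\big[(dd^c\phi_e)^m-\mu_e\big]=\sum_{j=0}^{m-1}\int(\phi_e-\varphi_e)\,dd^c(u-\varphi_e)\wedge(dd^c\phi_e)^j\wedge(dd^c\varphi_e)^{m-1-j}.
\]
The right side has modulus at most $2m\epsilon$. By monotone convergence the same bound for the left side holds for all $u\in\mathcal L$. It remains to let $\epsilon\to0$.
\end{proof}

\section{Eigenpolynomials of Random Symbols}\label{S3}

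In this section $g=g_0+\gamma$ is as in Theorem \ref{main}. Probabilities of sets that are not obviously measurable are outer probabilities. Subgaussian means that $\mathbb{E}\exp(\xi_k^2/\kappa^2)\leq2$ for some $\kappa>0$. By convexity the same bound holds for $\sum\sigma_k|\xi_k|/\sum\sigma_k$. Since $\|T_n^g\|\leq\sup|g|$, it follows that for large $n$
\begin{equation}\label{norm}
\PP\big[\|T_n^g\|>n^{m+1}\big]\leq2\exp(-cn^{2m+2}).
\end{equation}

\subsection{Small Ball Estimate}
We use the following theorem of Rudelson and Vershynin. It is stated in \cite{RV1} for orthogonal projections, and the general case follows by polar decomposition.

\begin{thm}[{\cite[Theorem 1.1]{RV1}}]\label{RV}
Let $\xi\in\R^N$ have independent coordinates whose densities are bounded by $b$. Let $A:\R^N\to\R^d$ be linear and onto. Then the density of $A\xi$ is bounded by $(Cb)^d\det(AA^T)^{-1/2}$, where $C$ is an absolute constant.
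\end{thm}

\begin{prop}\label{smallball}
For every $\epsilon>0$ there is $K$ such that for large $n$, every unit vector $p\in\pn$, every $v\in\pn$ and $0<t\leq1$
\[
\PP\big[\|T_n^\gamma p-v\|_n\leq t\big]\leq e^{8\epsilon nd_n}\,\frac{t^{2d_n-K}}{D_n(p)}.
\]
\end{prop}

\begin{proof}
Regard $\pn$ as a real Euclidean space with inner product $\re\langle\cdot,\cdot\rangle_n$. Take $\Lambda$ from Lemma \ref{fourier}, and take $K$ and $W=W_p$ from Lemma \ref{real}. Let $\pi$ be the orthogonal projection onto $W$ and let $d=\dim W\geq2d_n-K$. Put
\[
A\xi:=\sum_{\|k\|\leq\Lambda n}\sigma_k\xi_k\,\pi(T_n^{e_k}p)\in W.
\]
We condition on the $\xi_k$ with $\|k\|>\Lambda n$. The event in question then forces $A\xi$ into a fixed ball of radius $t$ in $W$, whose Euclidean volume is at most $(2t)^d$.

By (\ref{subexp}), $\sigma_k\geq e^{-\epsilon n}$ for $\|k\|\leq\Lambda n$ and large $n$. By (\ref{L1}), $Q_p(q)\leq C\|pq\|_*^2$. Hence Lemmas \ref{fourier} and \ref{real} give, for $q\in W$,
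\[
\|A^Tq\|^2=\sum_{\|k\|\leq\Lambda n}\sigma_k^2\Big(\int e_k\re(p\overline q)\,e^{-2n\varphi}dV\Big)^2\geq e^{-6\epsilon n}\|pq\|_*^2\geq e^{-7\epsilon n}Q_p(q).
\]
In particular $A$ is onto, and $\det(AA^T)\geq e^{-14\epsilon nd_n}\det(Q_p|_W)$.

As a real quadratic form on $\pn$, $Q_p$ has determinant $D_n(p)^2$. Its eigenvalues are at most $\sup|p|^2e^{-2n\varphi}\leq e^n$ by (\ref{sup}). By Cauchy's interlacing theorem, $\det(Q_p|_W)$ is at least the product of the $d$ smallest of them. Thus $\det(Q_p|_W)\geq e^{-Kn}D_n(p)^2$. Theorem \ref{RV} now bounds the probability by
\[
(Ct)^d\,e^{7\epsilon nd_n+Kn/2}\,D_n(p)^{-1},
\]
which implies the assertion for large $n$.
\end{proof}

\subsection{Large Deviations for Eigenpolynomials}
The functional $J$ of (\ref{J}) bounds from below the cost of an eigenpolynomial with a prescribed potential.

\begin{thm}\label{ldp}
Suppose $\mathcal A_n\to u\in\mathcal L$. Then
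\[
\limsup\frac1{2nd_n}\log\PP\big[\mathcal A_n\text{ contains an eigenpolynomial of }T_n^g\big]\leq-J(u).
\]
\end{thm}

\begin{proof}
Fix $\epsilon>0$ and a real number $t>\EE(u)$. Let $\delta=e^{-an}$ be as in Lemma \ref{volume} and put $N=n^{m+1}$. By (\ref{norm}) we may restrict to the event $\|T_n^g\|\leq N$.

Let $\mathcal M$ be a maximal $\delta$-separated subset of $\mathcal A_n$. The balls of radius $\delta/2$ about its points are disjoint and lie in $\mathcal A_n^\delta$, so
\[
\#\mathcal M\leq(2/\delta)^{2d_n}\vol(\mathcal A_n^\delta)\leq(2/\delta)^{2d_n}e^{2nd_nt}.
\]
Take also a $\delta$-net of the disc $\{|\lambda|\leq N\}$ with at most $(3N/\delta)^2$ points. Suppose that $T_n^gp=\lambda p$ with $p\in\mathcal A_n$. If $p'$ and $\lambda'$ are points of the two nets within distance $\delta$ of $p$ and $\lambda$, then
\[
\|T_n^\gamma p'-(\lambda'p'-T_n^{g_0}p')\|_n\leq\|(T_n^g-\lambda)(p'-p)\|_n+|\lambda-\lambda'|\leq3N\delta.
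\]
By Proposition \ref{smallball} and the union bound, the probability that this happens for some pair $(p',\lambda')$ is at most
\[
(2/\delta)^{2d_n}e^{2nd_nt}\cdot(3N/\delta)^2\cdot e^{8\epsilon nd_n}(3N\delta)^{2d_n-K}\cdot\sup_{p\in\mathcal A_n}D_n(p)^{-1}.
\]
The factors $\delta^{2d_n}$ cancel. The remaining powers of $2$, $3N$ and $\delta$ amount to $\exp(O(n+d_n\log n))=e^{o(nd_n)}$. By Lemma \ref{det}, the upper limit in the statement is therefore at most
\[
t+4\epsilon-\int(u-\varphi_e)\,d\mu_e.
\]
Now let $\epsilon\to0$ and $t\to\EE(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\pi_n$ be the probability in (\ref{ld}). Since $nd_n\geq n^{m+1}/m!$, it suffices to rule out that $\limsup(nd_n)^{-1}\log\pi_n=0$. Suppose this is the case, and fix a metric for $L^1_{loc}$.

For each $j$, cover the compact set $\mathcal K\setminus\mathcal N$ by finitely many balls of radius $1/j$ centered in it. One of the centers $u_j$ and some degree $n_j>n_{j-1}$ then have the following property. The set $\mathcal A_{n_j}$ of unit vectors $p\in\mathcal P_{n_j}$ with $u_p$ within $1/j$ of $u_j$ contains an eigenpolynomial with probability at least $\exp(-n_jd_{n_j}/j)$.

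After passing to a subsequence, $u_j\to u\in\mathcal K\setminus\mathcal N$, and so $\mathcal A_{n_j}\to u$. Theorem \ref{ldp} gives $J(u)\leq0$. By Theorem \ref{concave} and (\ref{const}) we get $u=\varphi_e$, a contradiction. This proves (\ref{ld}).

Finally, apply the Borel-Cantelli lemma to a countable basis of neighborhoods of $\varphi_e$. Almost surely, $u_{p_n}\to\varphi_e$ in $L^1_{loc}$ for every sequence of eigenpolynomials. The Poincar\'e-Lelong formula $dd^cu_{p_n}=\frac1n[Z_{p_n}]$ gives the last assertion.
\end{proof}

\section{Masses and Analytic Symbols}\label{S4}

\subsection{Masses of Eigenpolynomials}
The following standard consequence of Toeplitz trace asymptotics shows that Theorem \ref{main} cannot be deduced from mass equidistribution.

\begin{prop}\label{mass}
Let $\varphi$ be a $\mathscr{C}^{1,1}$ weight satisfying (\ref{growth}) and let $g$ be bounded and continuous. Let $\{p_j^n\}$ be an orthonormal basis of eigenpolynomials of $T_n^g$, with eigenvalues $\lambda_j^n$. Then there are sets $\Gamma_n\subset\{1,\dots,d_n\}$ with $\#\Gamma_n/d_n\to1$ such that
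\[
\max_{j\in\Gamma_n}\int(g-\lambda_j^n)^2|p_j^n|^2e^{-2n\varphi}dV\to0.
\]
If $g$ is not constant on $S_\varphi$, then no sequence $p_{j_n}^n$ with $j_n\in\Gamma_n$ has equidistributed masses.
\end{prop}

\begin{proof}
The integral is the variance of $g$ with respect to the mass of $p_j^n$. The sum of these variances over all $j$ is $\operatorname{Tr}T_n^{g^2}-\operatorname{Tr}(T_n^g)^2$. After division by $d_n$ both traces tend to $\int g^2d\mu_e$, by \cite{Be1} and \cite[Proposition 3.3]{Bay}. Markov's inequality gives the first assertion. The second follows because $g$ has positive variance with respect to $\mu_e$.
\end{proof}

A random symbol with $\ell\geq\rho$ is almost surely non-constant on $S_\varphi$. Indeed, two distinct points of $S_\varphi\subset B_\rho$ are separated by some $e_k$, and $\xi_k$ has no atoms. Thus, for $\mathscr{C}^{1,1}$ weights and continuous $g_0$, most of the eigenpolynomials in Theorem \ref{main} have equidistributed zeros without having equidistributed masses.

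\subsection{Analytic Symbols}

\begin{lem}\label{bulk}
Let $\varphi$ be a smooth weight satisfying (\ref{growth}). Then there is an open ball $U$ on which $\varphi_e=\varphi$ and $dd^c\varphi>0$.
\end{lem}

\begin{proof}
The function $\varphi-\frac14\log(1+\|z\|^2)$ tends to infinity, so it has a global minimum at some point $z_*$. Add to $\frac14\log(1+\|z\|^2)$ a small bump function with a unique and non-degenerate maximum at $z_*$. This gives a smooth strictly psh $v\in\mathcal L$ such that $\varphi-v$ has a unique global minimum at $z_*$ and is convex on a ball $B$ about $z_*$.

Let $\chi$ be a cut-off function equal to one on $B$. For $w$ near $z_*$, let $l_w$ be the real linear function with differential $d(\varphi-v)(w)$, and put $v_w=v+\chi l_w$. As $w\to z_*$ we have $l_w\to0$. Hence, for $w$ close to $z_*$, the function $v_w$ is strictly psh and $\varphi-v_w$ attains its global minimum in $B$. By convexity it attains it at $w$. It follows that $\varphi_e(w)=\varphi(w)$ and $dd^c\varphi(w)\geq dd^cv_w(w)>0$.
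\end{proof}

The next proof tests the eigenvalue equation against a peak polynomial and then shifts the contour of integration, as is customary in analytic microlocal analysis \cite{Sj}.

\begin{proof}[Proof of Theorem \ref{analytic}]
Suppose that $T_n^gp_n=\lambda_np_n$ and $\frac1n[Z_{p_n}]\to dd^c\varphi_e$ along a subsequence. We may assume that $\lambda_n\to\lambda$ and $u_{p_n}\to u$. Then $u-\varphi_e$ is pluriharmonic and non-positive, hence constant. So $u=\varphi_e$ by (\ref{const}).

Take $U$ from Lemma \ref{bulk}, and $z_0\in U$ with $g(z_0)\neq\lambda$. Let $H$ be the Levi form of $\varphi$ at $z_0$, and choose $\kappa>0$ with $H(h)\geq4\kappa\|h\|^2$. Let $\tilde\varphi(w,\zeta)$ and $\tilde g(w,\zeta)$ be the holomorphic functions near $(z_0,\overline z_0)$ which equal $\varphi(w)$ and $g(w)$ for $\zeta=\overline w$. For small $r$, the closed ball $B$ of radius $2r$ about $z_0$ lies in $U$, and
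\begin{equation}\label{diast}
2\re\tilde\varphi(w,\overline z)-\varphi(w)-\varphi(z)\leq-\kappa\|w-z\|^2\qquad(z,w\in B).
\end{equation}

Put $\psi(w)=\varphi(w)+\kappa\|w-z_0\|^2$, and let $z_n$ be a maximum point of $u_{p_n}-\psi$ on $B$. We have $u_{p_n}\leq\varphi+o(1)$ and $u_{p_n}\to\varphi$ in $L^1(B)$. Therefore
\begin{equation}\label{zn}
z_n\to z_0,\qquad|p_n(z_n)|=e^{n\varphi(z_n)+o(n)}.
\end{equation}
For small $a\in\C$ define
\begin{align*}
F_n(w,\zeta)&:=(\tilde g(w,\zeta)-\lambda_n)\frac{p_n(w)}{p_n(z_n)}\,e^{2n[\tilde\varphi(z_n,\zeta)-\tilde\varphi(w,\zeta)]},\\
I_n(a)&:=\int_{\|w-z_n\|<r}F_n(w,\overline w+a)\,dV(w).
\end{align*}

First, we show that $I_n(0)=O(e^{-cn})$. Let $q_n(w)=\exp(2n\tilde\varphi(w,\overline z_n)-n\varphi(z_n))$. By (\ref{diast}), $|q_n|e^{-n\varphi}\leq e^{-n\kappa\|w-z_n\|^2}$. Let $\chi_n$ be the translate of a fixed cut-off function, supported in $\{\|w-z_n\|<r\}$ and equal to one for $\|w-z_n\|\leq r/2$. Since $\varphi_e=\varphi$ on $B$, H\"ormander's theorem \cite[Theorem 4.4.2]{Ho} gives a solution of $\overline\partial v_n=q_n\overline\partial\chi_n$ with
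\[
\int\frac{|v_n|^2e^{-2(n-2)\varphi_e}}{(1+\|w\|^2)^2}dV\leq\int|q_n\overline\partial\chi_n|^2e^{-2(n-2)\varphi}dV=O(e^{-cn}).
\]
The entire function $P_n=\chi_nq_n-v_n$ is square integrable against $(1+\|w\|^2)^{-n}dV$, so $P_n\in\pn$. Also $\int|v_n|^2e^{-2n\varphi}dV=O(e^{-cn})$, by (\ref{growth}) and $\varphi_e\leq\varphi$. The eigenvalue equation says that $\int(g-\lambda_n)p_n\overline{P_n}e^{-2n\varphi}dV=0$. By the Cauchy-Schwarz inequality
\[
\int_{\|w-z_n\|<r}(g-\lambda_n)\,p_n\,\overline{q_n}\,e^{-2n\varphi}dV=O(e^{-cn}).
\]
The left side equals $p_n(z_n)e^{-n\varphi(z_n)}I_n(0)$, so the claim follows from (\ref{zn}).

Next, we shift the contour. Since $H$ is non-degenerate and $z_n\to z_0$, the implicit function theorem provides $a_n\to0$ such that $\zeta_n=\overline z_n+a_n$ satisfies
\begin{equation}\label{shift}
\partial_w\tilde\varphi(z_n,\zeta_n)=\partial\psi(z_n).
\end{equation}
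The $t$-derivative of $F_n(w,\overline w+ta_n)$ equals $\sum_ja_{n,j}\,\partial_{\overline w_j}[F_n(w,\overline w+ta_n)]$. By the divergence theorem, $|I_n(a_n)-I_n(0)|$ is bounded by a constant times the supremum of $|F_n(w,\overline w+ta_n)|$ over $\|w-z_n\|=r$ and $0\leq t\leq1$. By (\ref{sup}), (\ref{diast}) and (\ref{zn}), this supremum is at most $e^{-n\kappa r^2+o(n)}$. Hence
\begin{equation}\label{small}
I_n(a_n)=O(e^{-cn}).
\end{equation}

Finally, we compute $I_n(a_n)$ by rescaling. Write $h=w-z_n$ and consider the holomorphic function
\[
f_n(w):=\frac{p_n(w)}{p_n(z_n)}\,e^{2n[\tilde\varphi(z_n,\zeta_n)-\tilde\varphi(w,\zeta_n)]},\qquad f_n(z_n)=1.
\]
The choice of $z_n$ gives $|p_n(w)/p_n(z_n)|\leq e^{n[\psi(w)-\psi(z_n)]}$ on $B$. We expand the resulting bound for $\frac1n\log|f_n|$ in $h$. The linear terms cancel by (\ref{shift}), and the pluriharmonic quadratic terms cancel up to $o(1)\|h\|^2$. Thus
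\[
\tfrac1n\log|f_n(w)|\leq H(h)+(\kappa+o(1))\|h\|^2+O(\|h\|^3).
\]
Expanding the mixed second difference of $\tilde\varphi$ at $(z_n,\zeta_n)$, we also get
\[
F_n(w,\overline w+a_n)=(\tilde g(w,\overline w+a_n)-\lambda_n)\,f_n(w)\,e^{n[-2H(h)+o(1)\|h\|^2+O(\|h\|^3)]}.
\]
The constants in the cubic terms do not depend on $n$ or $r$. So if $r$ was chosen small enough, then $|F_n(w,\overline w+a_n)|\leq Ce^{-n\kappa\|h\|^2}$ for $\|h\|<r$ and large $n$.

By Montel's theorem, a subsequence of $f_n(z_n+y/\sqrt n)$ converges locally uniformly in $y$ to an entire function $f$ with $f(0)=1$. Dominated convergence and the mean value property on circles give
\[
n^mI_n(a_n)\to(g(z_0)-\lambda)\int fe^{-2H}dV=(g(z_0)-\lambda)\int e^{-2H}dV\neq0.
\]
This contradicts (\ref{small}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) The map $p\mapsto u_p$ is continuous on the unit sphere of $\pn$. So for fixed $n$ and open $\mathcal N$, the symbols having an eigenpolynomial with $u_p\notin\mathcal N$ form a closed set. As at the start of the preceding proof, equidistribution of zeros is equivalent to $u_{p_n}\to\varphi_e$. Hence the set in (1) is Borel.

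Take $\ell=\rho$, $\xi_k$ uniform on $[-1,1]$ and $\sigma_k=\eta\exp(-\|k\|^{1/2})$ with $\eta>0$. The law of $\gamma$ has compact support in $\mathscr{C}_b^\infty$, and Theorem \ref{main} applies to every $g_0$. This proves prevalence. Letting $\eta\to0$ proves density.

(2) For $\theta<1$ apply Theorem \ref{main}. For $\theta\geq1$ the symbol is almost surely real analytic, since $\xi_k=O(1+\|k\|)$ almost surely. It is also almost surely non-constant, so Theorem \ref{analytic} applies.
\end{proof}

\section{Further Generalizations}\label{S5}

The only property of $T_n^{g_0}$ used in \S\ref{S3} is that it is deterministic with bounded norm, and the net of eigenvalues was taken in a complex disc. Theorem \ref{main} therefore holds, with the same proof, for the eigenvectors of $M_n+T_n^\gamma$, where $M_n$ is any deterministic sequence of operators on $\pn$ with bounded norms. In particular $g_0$ may be complex valued.

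We end with the line bundle setting, which contains the sphere and the torus of \cite{LV,NV}. Let $L$ be an ample line bundle on a connected compact complex manifold $X$ of dimension $m$. Let $h=e^{-\varphi}$ be a continuous Hermitian metric on $L$, and let $\varphi_e$ be the largest psh weight below $\varphi$. Fix a real analytic Riemannian metric on $X$. Its volume form $dV$ and the metric $h^{\otimes n}$ define an inner product and Toeplitz operators $T_n^g$ on $H^0(X,L^{\otimes n})$. Let $\{e_j\}$ be a real orthonormal basis of Laplace eigenfunctions, with $-\Delta e_j=\nu_j^2e_j$ and $\nu_j\geq0$.

\begin{thm}\label{bundle}
Let $g=g_0+\sum_j\sigma_j\xi_je_j$, where $g_0$ is a bounded measurable real function and the $\xi_j$ are iid real subgaussian random variables with a bounded density. Assume that $\sigma_j>0$, $\sum\sigma_j\|e_j\|_\infty<\infty$ and $\nu_j^{-1}\log\sigma_j\to0$. Then almost surely every sequence $s_n$ of eigensections of $T_n^g$ satisfies $\frac1n[Z_{s_n}]\to dd^c\varphi_e$.
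\end{thm}

\begin{proof}
Pointwise norms are taken with respect to powers of $h$. Outside Lemma \ref{fourier}, we used Lemma \ref{basic}(3) and (\ref{L1}) only for the holomorphic products $p^2$ and $pq$. For holomorphic sections these bounds follow from the Cauchy estimates in a local frame. The proof of Lemma \ref{real} is local, and it applies with the $U_i$ taken in coordinate charts.

Theorems \ref{concave} and \ref{balls} are proved for ample line bundles in \cite{BBGZ,GZ,BB}, and Theorem \ref{bergman} in \cite{Be2}. Here $X$ takes the place of $B_s$, and Monge-Amp\`ere measures are normalized to have mass one. Normalized psh weights on $L$ form a compact family, and each is a decreasing limit of continuous psh weights. So Lemmas \ref{volume} and \ref{det} hold with the same proofs, now without tails at infinity.

It remains to replace Lemma \ref{fourier} in the proof of Proposition \ref{smallball}. Let $\epsilon<1/10$. Let $s,t\in H^0(X,L^{\otimes n})$ satisfy $\sup|s||t|=1$, and suppose that $F=\re\langle s,t\rangle_{h^{\otimes n}}$ satisfies $\|F\|_\infty\geq e^{-\epsilon n}$, as provided by Lemma \ref{real}. We claim that for some $\Lambda=\Lambda(\epsilon)$ and large $n$
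\begin{equation}\label{spec}
\max_{\nu_j\leq\Lambda n}\Big|\int e_jF\,dV\Big|\geq e^{-12\epsilon n}.
\end{equation}

Choose a real analytic metric $e^{-\phi}$ on $L$ with $|\phi-\varphi|\leq\epsilon$, and put $f=Fe^{2n(\varphi-\phi)}$. Then $e^{-3\epsilon n}\leq\|f\|_\infty\leq e^{2\epsilon n}$. By compactness of psh weights, the mean of $\log|s|$ is at least $\log\sup|s|-Cn$, and likewise for $t$. Hence $\sup|s|\cdot\sup|t|\leq e^{Cn}$. In a local frame $f=\re(s\overline t)e^{-2n\phi}$. So $f$ extends holomorphically to a fixed neighborhood of $X$ in its complexification, where it is bounded by $e^{Cn}$.

The Cauchy estimates on $n$ nested neighborhoods give $\|\Delta^nf\|_\infty\leq(Cn)^{2n}$. The coefficients $c_j=\int fe_j\,dV$ therefore satisfy $|c_j|\leq(Cn/\nu_j)^{2n}$. By Weyl's law and the polynomial growth of $\|e_j\|_\infty$, there is $\Lambda$ with
\[
\sum_{\nu_j>\Lambda n}|c_j|\,\|e_j\|_\infty\leq e^{-n}.
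\]
It follows that $\|f\|_\infty\leq n^C\|f\|_{L^2}+e^{-n}$. Thus $\int fF\,dV\geq e^{-2\epsilon n}\|f\|_{L^2}^2\geq e^{-9\epsilon n}$ for large $n$. We expand $f$ in this integral. The terms with $\nu_j>\Lambda n$ contribute $O(e^{-n})$. There are $O(n^{2m})$ other terms, each with $|c_j|\leq Ce^{2\epsilon n}$. This proves (\ref{spec}).

With (\ref{spec}), Proposition \ref{smallball} holds with $8\epsilon$ replaced by another fixed multiple of $\epsilon$. The rest of \S\ref{S3} is unchanged.
\end{proof}

\end{document}
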